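# The limit copulas of extreme order statistics and partial sums of i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M_n^{(k)}$ and $S_n$ be the $k$-th maximum and the sum of $n$ i.i.d. random variables, with $k$ fixed. Assuming only that the common distribution is nondegenerate, and breaking ties at random, we determine when the copula of $(M_n^{(k)},S_n)$ converges as $n\to\infty$ and find all its limits. Either the limit is the independence copula, or the two-sided tail is regularly varying with index $-\alpha$, $0\le\alpha<2$, and the right tail carries a limiting proportion $p>0$ of it. In the second case the limit determines $\alpha$ and $p$. Convergence for a single $k$, in an arbitrarily small neighbourhood of the upper corner of the copula, already forces this alternative. An almost sure version of the limit theorem is also proved.

## 1 Introduction

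How the sum of a sample depends on its largest terms is an old question. Let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) with nondegenerate distribution function $F$, and put $\bar F=1-F$. Write $S_n$ for the sum and $M_n^{(k)}$ for the $k$-th maximum of $X_1,\ldots,X_n$. Chow and Teugels (1979) found the limits of
$$\big(a_n(M_n^{(1)}-b_n),\ c_n(S_n-d_n)\big)\tag{1.1}$$
when $F$ is attracted both to an extreme value law and to a stable law. The limiting coordinates are independent unless
$$P(|X|>x)\ \text{is regularly varying with index }-\alpha,\qquad \frac{\bar F(x)}{P(|X|>x)}\to p\in(0,1],\tag{1.2}$$
with $0<\alpha<2$. In this case the joint behaviour of the sum and several maxima follows from LePage et al. (1981) or Resnick (1986). When (1.2) holds with $\alpha=0$, no linear normalization is possible, and Darling (1952) showed that one term dominates the sum.

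For dependent sequences, asymptotic independence was proved under strong mixing by Anderson and Turkman (1991) and Hsing (1995). Heavy tailed sequences were treated by Krizmanić (2017) and Bai and Tang (2023). Hees and Scheffler (2016) described the linear limits, and their domains of attraction, for the sum of one nonnegative coordinate and the maximum of another. Shi (2026) gives a general criterion for asymptotic independence and reviews its use in combining sum-type and max-type tests.

Li and Tan (2023) returned to the i.i.d. case. Suppose that $EX=0$, $EX^2=1$, and that $F$ is attracted to an extreme value law $G$, with index greater than $2$ in the Fréchet case. They proved that
$$\lim_{n\to\infty}P\Big(a_n(M_n^{(k)}-b_n)\le x,\ \frac{S_n}{\sqrt n}\le y\Big)=G(x)\sum_{i=0}^{k-1}\frac{(-\log G(x))^i}{i!}\,\Phi(y),\tag{1.3}$$
where $\Phi$ is the standard normal distribution function. They also gave an almost sure version, extending Peng et al. (2009).

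These i.i.d. results start from a tail condition and deduce the limiting dependence. The dependence itself, that is, the copula of $(M_n^{(k)},S_n)$, is defined without any normalization or tail condition. It is the joint law of the two $p$-values. So one may ask which dependence structures can appear in the limit, and for which $F$.

We answer both questions for every nondegenerate $F$ and every fixed $k$. Apart from independence, the only limits are those produced by (1.2) with $0\le\alpha<2$, and each of them attracts only the distributions satisfying (1.2) with its own $(\alpha,p)$. Thus, outside the slowly varying case, a dependent limit for the copula forces both margins to converge under linear normalization.

The closest converse theorems known to us concern ratios. Bingham and Teugels (1981) treated $S_n/M_n^{(1)}$ for positive summands, and Chistyakov and Götze (2004) treated self-normalized sums. A ratio compares two quantities on a common linear scale. A copula sees each coordinate only through an unknown increasing map that changes with $n$, so neither characteristic functions nor convergence of types apply directly. We extract from a corner of the copula a functional inequality for the upper quantiles of $F$, and show by a comparison argument that only powers satisfy it. A second order term in the same corner, together with Wiener's Tauberian theorem, then gives the left tail.

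Section 2 contains the classification and its proof. Section 3 gives the almost sure version and shows that its converse fails.

## 2 The weak limit theorems

Let $Q(s)=\inf\{x:\bar F(x)\le s\}$ for $0<s<1$. Then $Q$ is nonincreasing, and
$$Q(s)>x\iff s<\bar F(x),\qquad \bar F(Q(s))\le s\le P(X\ge Q(s)).\tag{2.1}$$
We may assume that $X=Q(U)$ and $X_i=Q(U_i)$, where $U,U_1,U_2,\ldots$ are independent and uniform on $(0,1)$. If $U_{k:n}$ is the $k$-th smallest of $U_1,\ldots,U_n$, then $M_n^{(k)}=Q(U_{k:n})$. Let $G_n$ be the distribution function of $S_n$, and define
$$A_n^{(k)}=nU_{k:n},\qquad B_n=1-G_n(S_n).$$
For continuous $F$ we have $A_n^{(k)}=n\bar F(M_n^{(k)})$, and $(A_n^{(k)},B_n)$ converges in distribution if and only if the copula of $(M_n^{(k)},S_n)$ converges. For general $F$, the $U_i$ break ties among the observations, and the atoms of $S_n$ are asymptotically negligible by (2.5) below. Small values of $A_n^{(k)}$ and $B_n$ correspond to the upper corner of the copula.

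Put $W(x)=E\min(1,X^2/x^2)$ for $x>0$. We write

- $F\in\mathcal I$ if $\bar F(x)=o(W(x))$ as $x\to\infty$;
- $F\in\mathcal R(\alpha,p)$ if (1.2) holds, where $0\le\alpha<2$ and $0<p\le1$.

The main result is the following.

**Theorem 2.1.** *Let $F$ be nondegenerate and fix $k\ge1$. The following statements are equivalent.*

*(i) $(A_n^{(k)},B_n)$ converges in distribution as $n\to\infty$.*

*(ii) For some $\varepsilon_0\in(0,1)$, the limit $J(\gamma,w)=\lim_{n\to\infty}P(A_n^{(k)}\le\gamma,\ B_n\le w)$ exists for all $\gamma,w\in(0,\varepsilon_0)$.*

*(iii) $F\in\mathcal I$, or $F\in\mathcal R(\alpha,p)$ for some $\alpha\in[0,2)$ and $p\in(0,1]$.*

To describe the limits, let $\Gamma_1<\Gamma_2<\cdots$ and $\Gamma_1'<\Gamma_2'<\cdots$ be the points of two independent unit rate Poisson processes on $(0,\infty)$. Put $q=1-p$. For $0<\alpha<2$ define the stable random variable
$$\xi=\lim_{L\to\infty}\big(\zeta_L-(q/p)^{1/\alpha}\zeta_L'\big),\qquad \zeta_L=\sum_{\Gamma_i\le L}\Gamma_i^{-1/\alpha}-\int_1^Lt^{-1/\alpha}dt,\tag{2.2}$$
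where $\zeta_L'$ is formed in the same way from the $\Gamma_i'$.

**Theorem 2.2.** *Suppose that $F$ is nondegenerate and satisfies (iii). Then for every fixed $m\ge1$,*
$$(A_n^{(1)},\ldots,A_n^{(m)},B_n)\stackrel d\to(\Gamma_1,\ldots,\Gamma_m,B),\tag{2.3}$$
*where $B$ is as follows.*

*(a) If $F\in\mathcal I$, then $B$ is uniform on $(0,1)$ and independent of $(\Gamma_i)$.*

*(b) If $F\in\mathcal R(\alpha,p)$ with $0<\alpha<2$, then $B=1-G_\xi(\xi)$, where $G_\xi$ is the distribution function of $\xi$.*

*(c) If $F\in\mathcal R(0,p)$, then, with $\Gamma_1'/0=\infty$,*
$$B=\begin{cases}p(1-e^{-\Gamma_1/p}),&\Gamma_1/p<\Gamma_1'/q,\\ p+qe^{-\Gamma_1'/q},&\text{otherwise.}\end{cases}$$

*For each single $k$, the laws of $(\Gamma_k,B)$ belonging to $\mathcal I$ and to the various classes $\mathcal R(\alpha,p)$ are pairwise distinct.*

**Remark 2.3.** Part (b) is classical, and part (c) follows from Darling's theorem. Part (a) uses the familiar device of replacing the exceedances and applying a concentration bound; compare Shi (2026). The main new assertions are (ii)$\Rightarrow$(iii) and the last sentence of Theorem 2.2.

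By Lévy's criterion $P(|X|>x)=o(W(x))$, the class $\mathcal I$ contains the domain of attraction of the normal law. By (2.19) below, it also contains every $F$ whose right tail is regularly varying with index $-2$. This is the case excluded in Remark 2.2 of Li and Tan (2023).

**Corollary 2.4.** *Let $F$ be nondegenerate and fix $k$. Suppose that, for some nondecreasing functions $\varphi_n$ and $\psi_n$, the vector $(\varphi_n(M_n^{(k)}),\psi_n(S_n))$ converges in distribution to a vector with continuous margins. Then (iii) holds, and the limit has the copula of $(-\Gamma_k,-B)$.*

Using both ends of the sample, we obtain a description of the stable domains of attraction in terms of dependence.

**Corollary 2.5.** *Let $F$ be continuous and fix $k,l\ge1$. The copulas of $S_n$ with the $k$-th maximum and with the $l$-th minimum both converge if and only if one of the following holds:*

- *$F$ is in the domain of attraction of a stable law, the normal law included;*
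- *$P(|X|>x)$ is slowly varying and $\bar F(x)/P(|X|>x)$ converges.*

We prepare the proofs with several lemmas. The function $W$ is positive, continuous and nonincreasing, and it tends to $0$. Moreover $x^2W(x)$ is nondecreasing, and
$$P(|X|\ge\delta x)\le\delta^{-2}W(x),\qquad 0<\delta\le1.\tag{2.4}$$
Adding a constant to $X$ does not change $A_n^{(k)}$ or $B_n$. It changes $W$ on $[1,\infty)$ by a bounded factor, and it preserves each class in (iii). We therefore assume that $P(X>1)>0$, so that $Q(s)>1$ for small $s$.

The concentration inequality of Esseen (1968) states that, with an absolute constant $C_0$,
$$\sup_yP(y\le S_n\le y+x)\le C_0\big(nE\min\{1,(X_1-X_2)^2/x^2\}\big)^{-1/2}.$$
Choose $L$ with $P(|X|\le L)\ge1/2$. Then $E\min\{x^2,(X_1-X_2)^2\}\ge(x^2W(x)-4L^2)/8$. For $x\ge1$ the left side is also bounded below by a positive constant. Hence
$$\sup_yP(y\le S_n\le y+x)\le C_F\,(nW(x))^{-1/2},\qquad x\ge1.\tag{2.5}$$
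In particular, the largest atom of $S_n$ tends to $0$, so $B_n$ is asymptotically uniform. We shall also use the standard fact that $\{nU_i\}_{i\le n}$ and $\{n(1-U_i)\}_{i\le n}$ converge jointly, as point processes on $[0,\infty)$, to $\{\Gamma_i\}$ and $\{\Gamma_i'\}$.

**Lemma 2.6.** *Suppose that, along a sequence of integers $n$, there are $x_n\ge1$ with $n\bar F(x_n)\to0$ and $nW(x_n)\to\infty$. Then (2.3) holds along that sequence, with $B$ uniform and independent of $(\Gamma_i)$.*

**Proof:** Fix $L>0$. Replace each $U_i\le L/n$ by an independent variable uniform on $(L/n,1)$, and let $S_n^*$ be the resulting sum. Then $S_n^*$ is independent of $(\min(U_i,L/n))_{i\le n}$.

The number of replaced terms and the sum of their replacements are $O_P(1)$. With probability tending to one, all the replaced terms lie in $[1,x_n]$. Thus $S_n-S_n^*=O_P(x_n)$, and (2.5) gives $G_n(S_n)-G_n(S_n^*)\to0$ in probability. So $B_n$ is asymptotically independent of $(\min(A_n^{(i)},L))_{i\le m}$. Let $L\to\infty$. $\square$

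Let $\mu_n$ be a median of $S_n$. For $0\le s<1$ and $0\le l\le k<n$, put
$$Z_{n,l,s}=X_1'+\cdots+X_{n-l}'-\mu_n,\qquad X_i'=Q(s+(1-s)U_i).$$
The $X_i'$ have the law of $X$ given $U>s$, and $Z_{n,0,0}=S_n-\mu_n$. Let $V_1,V_2,\ldots$ be further independent uniform variables, and put
$$\Sigma_j(s)=Q(s)+\sum_{i=1}^{j-1}Q(sV_i).$$
Conditionally on $U_{k:n}=s$,
$$S_n-\mu_n\ \stackrel d=\ \Sigma_k(s)+Z_{n,k,s}.\tag{2.6}$$
The two terms on the right are independent, and both are nonincreasing in $s$.

The next lemma is a one-big-jump estimate in the spirit of Heyde (1967). We need a quadratic error term, which the operator method of Trotter (1959) provides.

**Lemma 2.7.** *Let $0<\delta\le1$. There are $c_0,C>0$, depending only on $k$ and $\delta$, with the following property. Let $x>0$ satisfy $\varepsilon:=n(W(x)+s)\le c_0$, and write $Z=Z_{n,l,s}$ and $\mathcal E=C\varepsilon(\varepsilon+1/n)$. Then for $\sigma=\pm1$ and all $z\ge2\delta x$,*
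$$\begin{aligned}P(\sigma Z>z)&\ge nP(\sigma X>z+\delta x,\ U>s)-\mathcal E,\\ P(\sigma Z\ge z)&\le nP(\sigma X>z-\delta x,\ U>s)+\mathcal E.\end{aligned}\tag{2.7}$$
*Moreover, $P(|Z|\ge\delta x)\le C\varepsilon$.*

**Proof:** By scaling we take $x=1$. Let $\tau(y)=\max(-1,\min(y,1))$ and $d=E\tau(X)$. Then $d^2\le E\tau(X)^2=W(1)\le\varepsilon/n$. By truncation and Chebyshev's inequality,
$$P(|S_n-nd|>2\sqrt\varepsilon)\le\varepsilon+\tfrac14<\tfrac12,$$
so $|\mu_n-nd|\le2\sqrt\varepsilon$. Put $N=n-l$ and $Y_i=X_i'-d$. For small $c_0$, both $|d|$ and $|Z-\sum_{i\le N}Y_i|$ are at most $(k+2)\sqrt\varepsilon\le\delta/4$.

Define $\Delta f(y)=Ef(y+Y_1)-f(y)$. The laws of $X_1'$ and $\tau(X)$ are within total variation distance $s+W(1)$. Taylor's formula therefore gives, in the supremum norm,
$$\|\Delta f\|\le2(s+W(1))\|f\|+\tfrac12W(1)\|f''\|\le\frac{2\varepsilon}n(\|f\|+\|f''\|).$$
The operator $\Delta$ commutes with differentiation, $I+\Delta$ is a contraction, and
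$$(I+\Delta)^N=I+N\Delta+\sum_{i=0}^{N-2}(N-1-i)(I+\Delta)^i\Delta^2.$$
Hence, if $f(0)=0$,
$$\Big|Ef\Big(\sum_{i\le N}Y_i\Big)-NEf(Y_1)\Big|\le2\varepsilon^2\big(\|f\|+2\|f''\|+\|f^{(4)}\|\big).$$

Apply this to two translates $f_1,f_2$ of a fixed smooth function, chosen so that
$$1_{[z+\delta/2,\infty)}\le f_1\le1_{(z+\delta/4,\infty)},\qquad 1_{[z-\delta/4,\infty)}\le f_2\le1_{(z-\delta/2,\infty)}.$$
We obtain
$$P(Z>z)\ge NP(X_1'>z+\delta)-C\varepsilon^2,\qquad P(Z\ge z)\le NP(X_1'>z-\delta)+C\varepsilon^2.$$
Now $P(X_1'>t)=P(X>t,U>s)/(1-s)$ and $|N/(1-s)-n|\le2(k+1)$. Also $P(X>t)\le\delta^{-2}\varepsilon/n$ for $t\ge\delta$. This proves (2.7) for $\sigma=1$, and the functions $f_i(-y)$ give the case $\sigma=-1$. The last assertion follows from (2.4) and from (2.7) with $\delta/2$ in place of $\delta$. $\square$

**Lemma 2.8.** *Assume (ii). If $J(\gamma,w)=wP(\Gamma_k\le\gamma)$ on $(0,\varepsilon_0)^2$, then $F\in\mathcal I$. Otherwise there is $K<\infty$ such that*
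$$W(Q(s))\le Ks\quad\text{for all small }s.\tag{2.8}$$

**Proof:** Suppose that $F\notin\mathcal I$. Then there are $x_i\to\infty$ and $K'$ with $W(x_i)\le K's_i$, where $s_i=\bar F(x_i)$. Fix $w<\min(\varepsilon_0,1/2)$, let $\gamma$ be small, and put $n=\lceil\gamma/s_i\rceil$. For large $i$ and all $s<s_i$, Lemma 2.7 gives
$$P(S_n-\mu_n>x_i/2)\le C'\gamma,\qquad P(|Z_{n,k,s}|\ge x_i/2)\le C'\gamma,$$
with $C'$ independent of $\gamma$. Also $\Sigma_k(s)>x_i$ for $s<s_i$. Choose $\gamma$ with $C'\gamma\le w$. Since $\gamma/n\le s_i$, (2.6) gives
$$P(B_n\le w\mid A_n^{(k)}\le\gamma)\ge1-C'\gamma>\tfrac12>w.$$
So $J$ is not of product form. This proves the first assertion.

If (2.8) holds for no $K$, choose $s_i\to0$ with $\lambda_i=W(Q(s_i))/s_i\to\infty$. Lemma 2.6 applies along $n_i=\lceil s_i^{-1}\lambda_i^{-1/2}\rceil$ with $x_{n_i}=Q(s_i)$. Hence $J$ is of product form. $\square$

In Lemmas 2.9–2.12 we assume (ii) and (2.8). Note that (2.8) forces $Q(0+)=\infty$.

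Let $y_n(w)=\inf\{y:P(S_n-\mu_n>y)\le w\}$. Then $B_n\le w$ if and only if $S_n-\mu_n\ge y_n(w)$. By (2.6),
$$\pi_n(\gamma,w):=P\big(\Sigma_k(\gamma/n)+Z_{n,k,\gamma/n}\ge y_n(w)\big)$$
is a version of $P(B_n\le w\mid A_n^{(k)}=\gamma)$, and it is nonincreasing in $\gamma$.

The density of $A_n^{(k)}$ converges to that of $\Gamma_k$, uniformly on bounded intervals. So every Helly limit $\pi(\cdot,w)$ of $\pi_n(\cdot,w)$ satisfies
$$J(\gamma,w)=\int_0^\gamma\pi(t,w)\frac{t^{k-1}e^{-t}}{(k-1)!}\,dt,\qquad \gamma,w<\varepsilon_0.$$
Thus $J$ determines $\pi(\cdot,w)$ at its continuity points. By monotonicity, $\pi_n(\gamma_n,w)\to\pi(\gamma,w)$ whenever $\gamma_n$ tends to such a point $\gamma$.

For each $u>0$ choose $(\gamma_i,w_i)\to(0,0)$ such that $w_i/\gamma_i\to u$ and $\gamma_i$ is a continuity point of $\pi(\cdot,w_i)$. Passing to a subsequence, we may assume that the limits
$$\rho(u)=\lim_i\pi(\gamma_i,w_i),\qquad\kappa(u)=\lim_i\frac{\pi(\gamma_i,w_i)}{\gamma_i},\qquad\chi(u)=\lim_i\frac{1-\pi(\gamma_i,w_i)}{\gamma_i}$$
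exist in $[0,\infty]$. All these choices are made from $J$ alone.

Given $u$, $i$ and $s$, we abbreviate
$$n=\lfloor\gamma_i/s\rfloor,\qquad y=y_n(w_i),\qquad Z=Z_{n,k,s}.$$
For fixed $i$ we have $ns\to\gamma_i$ as $s\to0$, and
$$\lim_{s\to0}P(\Sigma_k(s)+Z\ge y)=\pi(\gamma_i,w_i).\tag{2.9}$$
The word *eventually* will mean "for all large $i$, and all $s$ below a threshold depending on $i$". Constants in $O(\cdot)$ do not depend on $i$ or $s$. By (2.8), Lemma 2.7 eventually applies to $Z$ with $x=Q(s)$, $\varepsilon=O(\gamma_i)$ and $\mathcal E=O(\gamma_i^2)$.

**Lemma 2.9.** *If $0<u_-<u<u_+$ and $0<\delta\le1/2$, then eventually*
$$(1-\delta)Q(su_+)\le y\le(1+\delta)Q(su_-).$$

**Proof:** Apply Lemma 2.7 to $Z_{n,0,0}$ with $x=Q(su_\pm)$ and with $\delta/2$ in place of $\delta$. By (2.1) and (2.8), eventually
$$P\big(S_n-\mu_n>(1+\delta)Q(su_-)\big)\le nsu_-+O(\gamma_i^2)<w_i,$$
$$P\big(S_n-\mu_n>(1-\delta)Q(su_+)\big)\ge nsu_+-O(\gamma_i^2)>w_i.$$
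The claim follows from the definition of $y_n$. $\square$

We can now eliminate $S_n$ and obtain a condition on $Q$ alone.

**Lemma 2.10.** *Let $j=\max(k,2)$. For $0<a<b<1$ and $0<\delta<1$,*
$$\limsup_{s\to0}P\big(\Sigma_j(s)>(1+\delta)Q(sa)\big)\le\liminf_{s\to0}P\big(\Sigma_j(s)>(1-\delta)Q(sb)\big).\tag{2.10}$$
*This remains true if the right side is formed from a second distribution that satisfies (2.8), and satisfies (ii) with the same $J$.*

**Proof:** Let $k\ge2$ and take $u\in(a,b)$. Eventually
$$(1-\delta/2)Q(sb)\le y\le(1+\delta/2)Q(sa),\qquad P(|Z|\ge\delta Q(s)/2)=O(\gamma_i).$$
Since $Q(s)\le Q(sb)\le Q(sa)$, (2.9) shows that $\rho(u)$ is at least the left side of (2.10) and at most the right side.

For $k=1$ the second large term has to come from $Z$. Let $0<u_-<u<u_+<1$ and $v>1$. We claim that
$$Q(s)+Q(sv)>(1+\delta)Q(su_-)\ \text{ along some sequence }s\to0\ \Longrightarrow\ \kappa(u)\ge v-1,\tag{2.11}$$
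$$Q(s)+Q(sv)\le(1-\delta)Q(su_+)\ \text{ along some sequence }s\to0\ \Longrightarrow\ \kappa(u)\le v-1.\tag{2.12}$$
Write $x=Q(s)$, and note that $x\le Q(su_\pm)$.

For (2.11), put $z=Q(sv)-\delta x/2$. Along the sequence, $z\ge\delta x/2$, and Lemma 2.9 eventually gives $y\le x+z$. By (2.7) with $\delta/4$,
$$P(x+Z\ge y)\ge nP(X\ge Q(sv),U>s)-O(\gamma_i^2)\ge ns(v-1)-O(\gamma_i^2).$$
For (2.12), put $z=Q(sv)+\delta x/2$. Along the sequence we eventually have $y\ge x+z$, so
$$P(x+Z\ge y)\le nP(X>Q(sv),U>s)+O(\gamma_i^2)\le ns(v-1)+O(\gamma_i^2).$$
In both cases let $s\to0$, use (2.9), divide by $\gamma_i$ and let $i\to\infty$. This proves the claims.

Now fix $V\in(0,1)$. Suppose that $Q(t)+Q(tV)>(1+\delta)Q(ta)$ along one sequence $t\to0$, and that $Q(t)+Q(tV)\le(1-\delta)Q(tb)$ along another. The second inequality forces $V>b$. Choose $u\in(a/V,b/V)$.

The first inequality and (2.11), with $s=tV$, give $\kappa(u)\ge1/V-1$. Choose $v\in(1,1/V)$ with $bv>u$. Since $Q(t/v)\le Q(tV)$, the second inequality and (2.12), with $s=t/v$ and $u_+=bv$, give $\kappa(u)\le v-1$. This is a contradiction.

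So, for every value of $V_1$, the upper limit of the indicator of the left event in (2.10) is at most the lower limit of the indicator of the right event. Fatou's lemma gives (2.10).

The two sides were compared only through $\rho$ and $\kappa$, which depend only on $J$. This proves the last assertion. $\square$

**Lemma 2.11.** *There is $\alpha\in[0,\infty)$ such that $Q(su)/Q(s)\to u^{-1/\alpha}$ as $s\to0$, for every $u>0$. For $\alpha=0$ the limit is read as $\infty$, $1$ or $0$ according as $u<1$, $u=1$ or $u>1$.*

**Proof:** *Step 1: the lower endpoint of $\Sigma_j$.* We show that, for $0<a<u<1$,
$$\liminf_{s\to0}\frac{Q(sa)}{Q(s)}<j\quad\Longrightarrow\quad\limsup_{s\to0}\frac{Q(su)}{Q(s)}\le j.\tag{2.13}$$
Take $b\in(a,u)$ and put $\theta=b/u$. Since $\Sigma_j(s)\ge jQ(s)$, the left side of (2.10) equals $1$ for all small $\delta$. Hence $P(\Sigma_j(s)>(1-\delta)Q(sb))\to1$. On the event $\min_{i<j}V_i\ge\theta$, which has a fixed positive probability, $\Sigma_j(s)\le jQ(s\theta)$. So $jQ(s\theta)>(1-\delta)Q(s\theta u)$ for small $s$, and (2.13) follows.

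Define
$$r=\inf\Big\{a\in(0,1]:\ \liminf_{s\to0}Q(sa)/Q(s)<j\Big\}.$$
For $u\le1$ and small $s$, (2.1) and (2.8) give
$$sQ(s)^2\le Q(s)^2W(Q(s))\le Q(su)^2W(Q(su))\le Ksu\,Q(su)^2.$$
Hence $r>0$. By the definition of $r$ and (2.13),
$$\liminf_{s\to0}\frac{Q(su)}{Q(s)}\ge j\quad(u<r),\qquad\limsup_{s\to0}\frac{Q(su)}{Q(s)}\le j\quad(r<u\le1).\tag{2.14}$$
If $r=1$, apply the first bound $N$ times with $u^{1/N}$. The lower limit is then at least $j^N$ for every $N$ and every $u<1$, which is the case $\alpha=0$. From now on let $r<1$.

*Step 2: limit functions.* Iterating (2.14) shows that, for each $t>0$, the ratio $Q(st)/Q(s)$ stays bounded away from $0$ and $\infty$ as $s\to0$. By Helly's theorem, every sequence tending to $0$ has a subsequence $s_l$ such that $Q(s_lt)/Q(s_l)\to h(t)$ at the continuity points of a nonincreasing right-continuous function $h:(0,\infty)\to(0,\infty)$. From (2.14),
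$$h(rt)=jh(t).\tag{2.15}$$
This holds first when $t$ and $rt$ are continuity points, and then for all $t$ by right-continuity.

Write $\Sigma^h(t)=h(t)+\sum_{i<j}h(tV_i)$. Use (2.10) along $s_lt$ on the left and along $s_lt'$ on the right, and let $\delta\to0$. This gives
$$P\big(\Sigma^h(t)>h(ta)\big)\le P\big(\Sigma^h(t')\ge h(t'b)\big),\qquad0<a<b<1,\tag{2.16}$$
whenever $t,t',ta,t'b$ are continuity points of $h$.

*Step 3: $h$ is continuous.* Suppose that $z_+=h(t_0-)>h(t_0)=z_-$. Let $t'<t$ be continuity points larger than $t_0$. Choosing admissible $a,b$ with $t_0/t<a<b<t_0/t'$ in (2.16), we get
$$P(\Sigma^h(t)>z_-)\le P(\Sigma^h(t')\ge z_+).$$
As $t'\uparrow t$, $\Sigma^h(t')$ decreases to $\Sigma^h(t)$ almost surely. Therefore $P(z_-<\Sigma^h(t)<z_+)=0$ for every continuity point $t>t_0$.

By (2.15), $h$ jumps from $z_+/j$ to $z_-/j$ at $t_1=t_0/r>t_0$. Take a continuity point $t$ slightly larger than $t_1$. With positive probability all the $tV_i$, $i<j$, are slightly smaller than $t_1$. Then $\Sigma^h(t)$ is close to $(z_-+(j-1)z_+)/j$, which lies in $(z_-,z_+)$. This is a contradiction.

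Hence $h$ is continuous, and $h(1)=1$. Letting $b\downarrow a$, we see that (2.16) holds with $b=a$ for all $t,t'>0$.

*Step 4: $h$ is a power.* Fix $\theta>0$. The function $h(t)/h(\theta t)$ is continuous, positive and invariant under $t\mapsto rt$. It therefore attains its minimum $c_\theta>0$ at arbitrarily small values of $t$. Put $g(t)=c_\theta h(\theta t)$, so that $g\le h$.

Suppose that $\eta=h(t)-g(t)>0$ for some $t$. Since $h(0+)=\infty$, we can choose $a\in(0,1)$ such that
$$z:=g(ta)=h(ta)>jg(t).$$
Inequality (2.16) with $t'=\theta t$ and $b=a$ reads
$$P(\Sigma^h(t)>z)\le P(\Sigma^g(t)\ge z).$$
Since $\Sigma^h(t)\ge\Sigma^g(t)+\eta$, it follows that $P(z-\eta<\Sigma^g(t)<z)=0$. But $\Sigma^g(t)$ is a continuous function of $(V_1,\ldots,V_{j-1})\in(0,1)^{j-1}$ that takes every value larger than $jg(t)$. The event is thus a nonempty open set and has positive probability, a contradiction.

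So $g=h$, which gives $h(\theta t)=h(\theta)h(t)$ for all $\theta,t>0$. By (2.15), $h(t)=t^{-1/\alpha}$, where $\alpha>0$ is defined by $r=j^{-\alpha}$. This limit does not depend on the subsequence, and the lemma follows. $\square$

It remains to recover the left tail $H_-(x)=P(X<-x)$. We use the event that the $k$-th maximum is very large while the sum is smaller than it.

**Lemma 2.12.** *The ratio $H_-(x)/\bar F(x)$ has a finite limit $c$ as $x\to\infty$. This limit is determined by $J$, $k$ and $\alpha$.*

**Proof:** Put $\ell(s)=H_-(Q(s))$. This function is nondecreasing, and $\ell(s)\le Ks$ for small $s$.

*Step 1: an averaged limit.* Fix $u>1$. Let $a=u^{-1/\alpha}\in[0,1)$ and $0<\delta<(1-a)/3$. By Lemmas 2.9 and 2.11, eventually $|y-aQ(s)|\le\delta Q(s)$, and hence $\Sigma_k(s)-y\ge2\delta Q(s)$. Put
$$R_\pm=\Sigma_k(s)-aQ(s)\pm2\delta Q(s).$$
Apply (2.7) conditionally on the $V$'s, with $\sigma=-1$ and $z=\Sigma_k(s)-y$. Since $X<0$ implies $U>s$ for small $s$, we get
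$$nEH_-(R_+)-O(\gamma_i^2)\le P(\Sigma_k(s)+Z<y)\le nEH_-(R_-)+O(\gamma_i^2).$$
By (2.9),
$$\limsup_{s\to0}s^{-1}EH_-(R_+)\le\chi(u)\le\liminf_{s\to0}s^{-1}EH_-(R_-).\tag{2.17}$$

Define a bounded positive random variable $D_u$ by
$$D_u=\begin{cases}(T-a)^{-\alpha},\quad T=1+\sum_{i<k}V_i^{-1/\alpha},&\alpha>0,\\[2pt] \min(1,V_1,\ldots,V_{k-1}),&\alpha=0.\end{cases}$$
Given $\theta>1$, we can choose $\delta$ so small that, for each fixed value of the $V$'s and all small $s$,
$$Q(s\theta D_u)\le R_-\le R_+\le Q(sD_u/\theta).$$
For $\alpha>0$ this holds because $R_\pm/Q(s)\to T-a\pm2\delta$ and $T-a\ge1-a$. For $\alpha=0$ it follows from Lemma 2.11, because $R_\pm/Q(sD_u)\in[1-2\delta,k+2\delta]$.

Since $R_-\ge\delta Q(s)$, (2.4) and (2.8) show that $H_-(R_\pm)/s$ and $\ell(s\theta^{\pm1}D_u)/s$ are bounded uniformly in the $V$'s. Bounded convergence and (2.17) yield
$$\limsup_{s\to0}s^{-1}E\ell(sD_u/\theta)\le\chi(u)\le\liminf_{s\to0}s^{-1}E\ell(s\theta D_u).$$
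Rescaling $s$ and letting $\theta\downarrow1$, we obtain
$$\lim_{s\to0}s^{-1}E\ell(sD_u)=\chi(u)<\infty,\qquad u>1.\tag{2.18}$$

*Step 2: removing the average.* We show that $\ell(s)/s\to c:=\chi(2)/ED_2$. For $k=1$ this is immediate, since $D_u$ is constant.

Let $k\ge2$, so that $D_u$ has a density. Let $\Lambda$ be any Helly limit of $t\mapsto\ell(st)/s$ as $s\to0$. Then $0\le\Lambda(t)\le Kt$, and (2.18) gives $E\Lambda(tD_u)=\chi(u)t$ for all $t>0$. The bounded function $\psi(x)=e^{-x}\Lambda(e^x)$ therefore satisfies
$$E[D_u\,\psi(x+\log D_u)]=\chi(u),\qquad x\in\mathbb R,\ u>1.$$
These are convolution equations with integrable kernels. Up to the sign of $\omega$, the Fourier transforms of the kernels are $ED_u^{1+\mathrm i\omega}$. We check that they have no common real zero.

For $\alpha=0$ the transform equals $(k-1)!/\prod_{l=2}^k(l+\mathrm i\omega)$, which never vanishes.

For $\alpha>0$, put $\beta=\alpha(1+\mathrm i\omega)$. The function $a\mapsto E(T-a)^{-\beta}$ is analytic in $\operatorname{Re}a<1$. If $\omega$ were a common zero, this function would vanish on $(0,1)$, and hence identically. But as $a\to-\infty$,
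$$|a|^\beta E(T-a)^{-\beta}=E(1+T/|a|)^{-\beta}\to1.$$

Wiener's theorem states that a bounded measurable function vanishes almost everywhere if it is annihilated by convolution with a family of $L^1$ functions whose Fourier transforms have no common zero (Rudin 1991, Theorem 9.3). Apply it to $\psi(\cdot+x_0)-\psi$ for each $x_0$. It follows that $\psi$ is almost everywhere constant, and the constant must be $c$. By monotonicity, $\Lambda(t)=ct$ for all $t$. Since $\Lambda$ was an arbitrary limit, $\ell(s)/s\to c$.

Finally, let $s=\bar F(x)$ and $0<\theta<1$. By (2.1), $Q(s)\le x<Q(\theta s)$, so $\ell(\theta s)\le H_-(x)\le\ell(s)$. Letting $x\to\infty$ and then $\theta\uparrow1$ completes the proof. $\square$

We shall also use the following observation. Let $\psi_n$ be nondecreasing, and suppose that $\psi_n(T_n)$ converges in distribution to a law with continuous distribution function $G$. Then $P(T_n\le t)$ lies between $P(\psi_n(T_n)<\psi_n(t))$ and $P(\psi_n(T_n)\le\psi_n(t))$. By Pólya's theorem,
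$$\sup_t\big|P(T_n\le t)-G(\psi_n(t))\big|\to0.\tag{P}$$

**Proof of Theorem 2.1:** A limit in (i) has continuous margins, so (i) implies (ii). That (iii) implies (i) is contained in (2.3), which is proved below without using the present theorem.

Assume (ii) and $F\notin\mathcal I$. Lemma 2.8 gives (2.8), so Lemmas 2.11 and 2.12 apply. Inverting Lemma 2.11 by means of (2.1) shows that $\bar F$ is regularly varying with index $-\alpha$, the case $\alpha=0$ included. By Lemma 2.12, (1.2) holds with $p=1/(1+c)$.

It remains to show that $\alpha<2$. We always have $W(x)\ge2\int_0^1t\bar F(tx)\,dt$. So Fatou's lemma gives, for any right tail that is regularly varying with index $-\alpha$,
$$\liminf_{x\to\infty}\frac{W(x)}{\bar F(x)}\ge2\int_0^1t^{1-\alpha}dt.\tag{2.19}$$
On the other hand, $W(x)\le W(Q(\bar F(x)))\le K\bar F(x)$ for large $x$. Hence $\alpha<2$. $\square$

**Proof of Theorem 2.2:** (a) For each $L>0$ and large $n$, choose $x_{n,L}$ with $nW(x_{n,L})=L$. Then $x_{n,L}\to\infty$, and $F\in\mathcal I$ gives $n\bar F(x_{n,L})\to0$. If $L=L_n$ tends to infinity slowly enough, Lemma 2.6 applies along the whole sequence.

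(b) We recall the standard argument. Put $a_n=Q(1/n)$ and $b_n=n\int_{1/n}^{1-1/n}Q(s)\,ds$. By (1.2), locally uniformly in $t>0$,
$$Q(t/n)/a_n\to t^{-1/\alpha},\qquad Q(1-t/n)/a_n\to-(q/p)^{1/\alpha}t^{-1/\alpha}.$$
Fix $L>1$. In $(S_n-b_n)/a_n$, the terms with $L/n<U_i<1-L/n$, centred at their mean, have variance at most
$$na_n^{-2}\int_{L/n}^{1-L/n}Q(s)^2ds\le CL^{1-2/\alpha}+o(1),$$
by Karamata's theorem (Bingham et al. 1987, Section 1.5). The remaining part converges to $\zeta_L-(q/p)^{1/\alpha}\zeta_L'$, jointly with $A_n^{(1)},\ldots,A_n^{(m)}$. Letting $L\to\infty$, we get the joint convergence of $(S_n-b_n)/a_n$ to $\xi$. A nondegenerate stable law is continuous, so (P) gives (2.3).

(c) Put $H(x)=P(|X|>x)$. Since $H$ is slowly varying, $\sum_{i\le n}|X_i|/\max_{i\le n}|X_i|\to1$ in probability (Darling 1952; Maller and Resnick 1984). Thus the ratio of $S_n$ to a term of largest modulus tends to $1$ in probability.

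By (1.2) and (2.1), $H(Q(s))/s\to1/p$ and $H(|Q(1-s)|)/s\to1/q$, where $1/0=\infty$. Hence, jointly with $A_n^{(1)},\ldots,A_n^{(m)}$,
$$\Big(nH(|M_n^{(1)}|),\ nH\big(\big|\min_{i\le n}X_i\big|\big)\Big)\stackrel d\to(\Gamma_1/p,\ \Gamma_1'/q).$$
The function $\psi_n(x)=\operatorname{sgn}(x)e^{-nH(|x|)}$ is nondecreasing. By slow variation, $\psi_n(S_n)$ converges jointly to the variable that equals $e^{-\Gamma_1/p}$ if $\Gamma_1/p<\Gamma_1'/q$, and $-e^{-\Gamma_1'/q}$ otherwise. This variable has density $p$ on $(0,1)$ and density $q$ on $(-1,0)$. Now (P) gives (2.3) with the stated $B$.

Finally we show that the limits are distinct. If $F\in\mathcal R(\alpha,p)$, Karamata's theorem gives $W(x)=O(\bar F(x))$. So $F\notin\mathcal I$, and (2.8) holds. By Lemma 2.8, the limit is not the one in (a).

Suppose that $F_1\in\mathcal R(\alpha_1,p_1)$ and $F_2\in\mathcal R(\alpha_2,p_2)$, with quantile functions $Q_1$ and $Q_2$, give the same law of $(\Gamma_k,B)$. By the last assertion of Lemma 2.10, the proof of (2.13) remains valid with $Q_1$ in the hypothesis and $Q_2$ in the conclusion. If $\alpha_1>\alpha_2$, choose $j^{-\alpha_1}<a<u<j^{-\alpha_2}$. Then $a^{-1/\alpha_1}<j<u^{-1/\alpha_2}$, which contradicts that implication. By symmetry, $\alpha_1=\alpha_2$. Lemma 2.12 then gives $p_1=p_2$. $\square$

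**Proof of Corollary 2.4:** Let $G^{(1)}$ and $G^{(2)}$ be the limiting margins, and put $\bar g(t)=P(\Gamma_k>t)$. Apply (P) to $S_n$, and to $-A_n^{(k)}$ with the map $t\mapsto\varphi_n(Q(-t/n))$. This gives
$$\big(\bar g(A_n^{(k)}),\,1-B_n\big)-\big(G^{(1)}(\varphi_n(M_n^{(k)})),\,G^{(2)}(\psi_n(S_n))\big)\to0.$$
Since $\bar g$ is a decreasing homeomorphism from $(0,\infty)$ onto $(0,1)$, statement (i) holds. Theorems 2.1 and 2.2 complete the proof. $\square$

**Proof of Corollary 2.5:** Apply Theorem 2.1 to $X$ and to $-X$. Both laws are in $\mathcal I$ if and only if $P(|X|>x)=o(W(x))$, which is Lévy's criterion for attraction to the normal law.

If one of the two laws is in some $\mathcal R(\alpha,p)$, then $P(|X|>x)$ is regularly varying with index $-\alpha\in(-2,0]$, and $\bar F(x)/P(|X|>x)$ converges. Conversely, these two conditions give (iii) for both laws, because a tail with limiting proportion $0$ is $o(W(x))$. For $0<\alpha<2$ they are the classical criterion for attraction to an $\alpha$-stable law (Bingham et al. 1987, Theorem 8.3.1). $\square$

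## 3 The almost sure limit theorem

We now pass from probabilities to logarithmic averages. General transfer results of this kind are due to Berkes and Csáki (2001). In the present setting, symmetry gives the transfer with no condition on the tails or on the normalization. Below, $I(\cdot)$ is the indicator function.

**Theorem 3.1.** *Let $F$ be nondegenerate and fix $m\ge1$. For $n\ge m$, let $E_n$ be any event determined by $(A_n^{(1)},\ldots,A_n^{(m)},S_n)$. Then*
$$\lim_{N\to\infty}\frac1{\log N}\sum_{n=m}^N\frac{I(E_n)-P(E_n)}n=0\quad a.s.\tag{3.1}$$
*In particular, if $F$ satisfies (iii), then for all real $\gamma_1,\ldots,\gamma_m,w$,*
$$\begin{aligned}\lim_{N\to\infty}\frac1{\log N}&\sum_{n=m}^N\frac1nI\big(A_n^{(1)}\le\gamma_1,\ldots,A_n^{(m)}\le\gamma_m,\ B_n\le w\big)\\&=P(\Gamma_1\le\gamma_1,\ldots,\Gamma_m\le\gamma_m,\ B\le w)\quad a.s.,\end{aligned}\tag{3.2}$$
*where $B$ is as in Theorem 2.2.*

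Since $M_n^{(i)}=Q(A_n^{(i)}/n)$, (3.1) also covers the events in (1.3). The proof uses the following lemma. It is an elementary form of the correlation bound for symmetric functions that underlies Dembo et al. (2001).

**Lemma 3.2.** *For each $n$, let $\eta_n$ be a symmetric function of $U_1,\ldots,U_n$ with $E\eta_n=0$ and $|\eta_n|\le1$. Then $|E\eta_l\eta_n|\le(2l/n)^{1/2}$ for $l\le n$.*

**Proof:** Take $\lfloor n/l\rfloor$ disjoint blocks of $l$ variables among $U_1,\ldots,U_n$. The conditional expectations of $\eta_n$ given the blocks are its projections onto the spaces of centred square integrable functions of the blocks. These spaces are mutually orthogonal, and by symmetry the projections have equal norms. Bessel's inequality gives
$$E\big[E(\eta_n\mid U_1,\ldots,U_l)^2\big]\le\lfloor n/l\rfloor^{-1}\le2l/n.$$
The claim follows from the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 3.1:** Put $\eta_n=I(E_n)-P(E_n)$. By Lemma 3.2,
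$$E\Big(\sum_{n=m}^N\frac{\eta_n}n\Big)^2\le2\sum_{n\le N}\sum_{l\le n}\frac1{ln}\Big(\frac{2l}n\Big)^{1/2}=O(\log N).$$
Chebyshev's inequality and the Borel–Cantelli lemma give (3.1) along $N_i=\lfloor e^{i^2}\rfloor$. Since $|\eta_n|\le1$ and $\log N_{i+1}/\log N_i\to1$, it holds along all $N$. Then (3.2) follows from Theorem 2.2, because the limit in (2.3) has continuous margins. $\square$

**Remark 3.3.** The existence of an almost sure logarithmic limit does not imply (iii). Take the decreasing function $Q(s)=s^{-2}(2+\sin\log s)$. Both $\bar F(x)$ and $W(x)$ are of exact order $x^{-1/2}$, and $Q$ is not regularly varying. So (iii) fails, and by Theorem 2.1 the vector $(A_n^{(k)},B_n)$ has no limit law for any $k$.

If $\log n\to\theta$ modulo $2\pi$, the truncation used for Theorem 2.2(b) gives
$$\big(A_n^{(k)},\,S_n/n^2\big)\stackrel d\to(\Gamma_k,\xi_\theta),\qquad \xi_\theta=\sum_{i\ge1}\Gamma_i^{-2}\big(2+\sin(\log\Gamma_i-\theta)\big).$$
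The variable $\xi_\theta$ is almost surely continuous in $\theta$. Its distribution function $G_\theta$ is continuous, because its Lévy measure is infinite. Hence
$$J_\theta(\gamma,w)=P\big(\Gamma_k\le\gamma,\ 1-G_\theta(\xi_\theta)\le w\big)$$
is continuous and $2\pi$-periodic in $\theta$. By (P) and compactness, $P(A_n^{(k)}\le\gamma,B_n\le w)-J_{\log n}(\gamma,w)\to0$. By (3.1), the logarithmic averages of $I(A_n^{(k)}\le\gamma,B_n\le w)$ converge almost surely to $(2\pi)^{-1}\int_0^{2\pi}J_\theta(\gamma,w)\,d\theta$.

The same example shows that Theorem 2.1 fails if convergence is assumed only along the geometric sequence $n=\lfloor e^{2\pi i}\rfloor$, $i=1,2,\ldots$.
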